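# A Sharp Noise Threshold for Quantum Queries to Unprotected Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much noise a black-box classical oracle can carry before its quantum speedups may be lost. The oracle acts on $n$ wires, each depolarized at rate $\lambda$ before and after every query. The computer is otherwise perfect, and cost is measured in queries. There is a sharp threshold at $\lambda=(2\ln2)/n$. For $\lambda\ge c/n$ with $c>2\ln2$, padding any decision problem with irrelevant bits and a parity gadget makes a noisy quantum query no more useful than a classical query to the original problem. This yields problems solvable with $O(n)$ ideal queries that need $2^{\Omega(n)}$ noisy ones, and $\Omega(2^{(1-\epsilon)n})$ when $c$ is a large enough constant. For known $\lambda\le c/n$ with $c<2\ln2$, the output of every polynomial-query algorithm can be reproduced with $n^{O(\log n/\log\log n)}$ noisy queries, with no assumption on the oracle. For $\lambda=c/n$ this is optimal up to the constant in the exponent. Polynomial query complexity is preserved for all decision problems exactly when $\lambda\le n^{-1-\Omega(1)}$.

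## 1 Introduction

Fault tolerance protects the registers of a quantum computer, but a black box that the computer queries sits outside the code. Cotler, Gong and Kannan [1] modeled this situation by the class $\mathsf{NBQP}$, in which every oracle call is surrounded by local depolarizing noise. They separated it from $\mathsf{BQP}$ using the lifted Simon problem of [2], which takes $O(n)$ ideal queries and $e^{\Omega(\lambda n)}$ noisy ones.

That bound reflects the rarity of a fault-free query. It is superpolynomial only for $\lambda=\omega(\log n/n)$, and its exponent vanishes with the noise rate. It therefore leaves room for a general compiler with overhead $2^{\epsilon(\lambda)n}$, where $\epsilon(\lambda)\to0$ as $\lambda\to0$. Such a compiler would turn every exponential speedup into a polynomial speedup of high degree, as happens for Pauli identification in [1, Corollary 1].

We show that no such compiler exists in this model, and we find how far the separation can be strengthened. For problems with polynomial ideal query complexity, the worst case is as follows.

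| Noise rate per wire | Noisy queries needed |
|---|---|
| $\lambda\le n^{-1-\Omega(1)}$ | polynomial |
| $\lambda=c/n$, $\ 0<c<2\ln2$ | $n^{\Theta(\log n/\log\log n)}$ |
| $\lambda=c/n$, $\ c>2\ln2$ | $2^{\Omega(n)}$ |
| $\lambda=\omega(1/n)$ | $\Omega(2^{(1-\epsilon)n})$ for any fixed $\epsilon>0$ |

At the threshold about one query in eight is entirely fault-free, so the collapse is not caused by a shortage of good queries. Its cause is uncomputation. A bit flip just before a query makes the oracle read a wrong address. The unwanted value must be erased by another query, which may itself miss. The number of values awaiting erasure performs a random walk, whose drift changes sign when the probability of no flip, $(1-\lambda/2)^n$, passes through $1/2$.

Two obstacles separate this picture from a proof. Above the threshold, an algorithm might use interference to avoid erasing anything. Below it, the algorithm is not told which address was read, so it does not know what to erase. Our two main lemmas address these in turn.

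## 2 Main Results

For a decision problem $\mathcal P$, let $\mathsf Q(\mathcal P)$, $\mathsf Q_\lambda(\mathcal P)$ and $\mathsf R(\mathcal P)$ denote its bounded-error ideal quantum, noisy quantum and noiseless randomized query complexities. Throughout, oracles are classical functions queried in superposition, operations between queries are perfect, and $n$ is sufficiently large. Definitions and proofs are in the appendices.

### 2.1 Loss of quantum speedup above the threshold

**Theorem 1.** *For every $c>2\ln2$ there is $\beta>0$ such that the following holds with $m=\lfloor\beta n\rfloor$. For every decision problem $\mathcal P$ about functions $f:\{0,1\}^m\to\{0,1\}$, there is a decision problem $\mathcal P^*$ about $n$-wire oracles with*

$$\mathsf Q(\mathcal P^*)\le n\,\mathsf Q(\mathcal P),\qquad \mathsf R(\mathcal P^*)\le n\,\mathsf R(\mathcal P),\qquad \mathsf Q_\lambda(\mathcal P^*)=\Omega(\mathsf R(\mathcal P))\quad\text{for all }\lambda\ge c/n.$$

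*Any fixed $\beta<1$ is allowed if $c$ is large enough. In particular, some problem has $\mathsf Q=O(n)$ and $\mathsf Q_\lambda=2^{\Omega(n)}$. For each $\epsilon>0$ and $c\ge c(\epsilon)$, some problem has $\mathsf Q=O(n)$ and $\mathsf Q_\lambda=\Omega(2^{(1-\epsilon)n})$.*

On $\mathcal P^*$, a noisy quantum algorithm thus beats a classical one by a factor of at most $O(n)$.

The construction writes each $f(x)$ as the parity of $\Theta(n)$ shares, stored in a block whose other entries are random junk. We track which entries the algorithm's state depends on. By the drift argument, the state almost never depends on most shares of a block without also depending on junk in that block. A classical algorithm can then follow the list of junk entries, reading one bit of $f$ per step.

### 2.2 Correcting an arbitrary oracle below the threshold

For $0<\lambda\le2/n$, define

$$\Lambda=\ln\frac{\ln n}{\lambda n},\qquad w=\frac{\ln n}{\Lambda}.$$

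Roughly, $w$ is the largest number of simultaneous faults seen in polynomially many queries. It is $\Theta(\log n/\log\log n)$ for $\lambda=c/n$.

**Theorem 2.** *Fix $c<2\ln2$ and a known rate $\lambda\le c/n$. Consider an algorithm that starts from a fixed state, makes $T$ ideal queries to an $n$-wire oracle, and outputs a classical string. Let $0<\epsilon<1$, and let the integer $r\ge1$ satisfy*

$$\Pr[\mathrm{Bin}(n,2\lambda)>r]\le\big(\epsilon/(nT)\big)^4.$$

*Then there is an algorithm making $(T/\epsilon)^{O(1)}n^{O(r)}$ noisy queries that, for every oracle, reproduces the output distribution to total variation distance $\epsilon$. If $T/\epsilon=\mathrm{poly}(n)$, the cost can be taken to be $n^{O(1+w)}$.*

The key step extracts the error label that the noise normally hides. We place the true query in superposition among many decoy queries. A joint measurement then reveals which error struck the true query, while leaving its address coherent. Suitable decoys depend on the oracle, and we obtain them by running the already corrected part of the algorithm and measuring its next address. Once errors are reported, the random walk above removes them.

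### 2.3 Optimality of the overhead

**Theorem 3.** *For $0<\lambda\le2/n$, some decision problem about $n$-wire oracles has $\mathsf Q=O(n\log^2n)$ and $\mathsf Q_\lambda=\Omega(n^{\lfloor w\rfloor/2})$.*

Here the address is encoded so that $\lfloor w\rfloor$ simultaneous phase errors reveal all of it to the environment. This happens with probability $\Omega(1/n)$, often enough to affect some share of every block that is read.

**Corollary 4.** *Let $\lambda=\lambda(n)$. Every family of decision problems with polynomial $\mathsf Q$ has polynomial $\mathsf Q_\lambda$ if and only if there is $a>0$ with $\lambda\le n^{-1-a}$ for all large $n$.*

## 3 Outlook

For classical oracles, these results locate both the onset of the query separation in [1] and the point where it becomes exponential. They also show that oracle entries which have no bearing on the answer can decide whether a speedup survives. We do not settle the critical case $c=2\ln2$.

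Theorem 2 uses exact knowledge of the noise and a perfect interface apart from the two depolarizing layers, and we have not analyzed its gate count. It also relies on the fact that shifted copies of a classical oracle commute and square to the identity. Whether an unknown unitary has a similar threshold, with or without access to its inverse, is left open.

# Appendices

**Roadmap for Appendices.** Appendix A discusses earlier work, and Appendix B fixes the model. Appendix C states a classical simulation lemma and derives Theorems 1 and 3. Appendix D states a heralding lemma and derives Theorem 2 and Corollary 4. Appendix E proves the two lemmas.

## A Related Work

**Lower bounds for noisy oracles.** Oracle noise is known to remove the polynomial speedups for search [5, 6] and collision finding [7]. Agarwal, Rao and Song [8] give general bounds through fractional block sensitivity, a measure that is at most quadratic in $\mathsf Q$. The closest superpolynomial bound is the $e^{\Omega(\lambda n)}$ bound of [1, 2], which is a constant at the rates studied here.

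**Robust query algorithms.** Lolck, Mančinska and Paraashar [4] simulate any algorithm with polynomial overhead when a faulty query acts as the identity. Shen and Choi [3] give a threshold theorem by which a sufficiently large advantage for a Boolean oracle problem survives i.i.d. depolarizing noise below a constant rate. We have not checked their definition of the noisy oracle, and we read their theorem as concerning noise that follows the ideal query. By Theorem 1, no such theorem can guarantee an advantage beyond a factor $O(n)$ once a noise layer precedes the query, as it does in $\mathsf{NBQP}$. Theorem 2 handles those preceding errors, whose effect depends on the unknown oracle.

**Sources of techniques.** Our lower bounds use Zhandry's Fourier recording of queries [11], which was applied to noisy oracles in [6, 7]. They also use the gate-by-gate sampler of Bravyi, Gosset and Liu [12], and parity sharing as in cryptographic masking [13]. Hiding one input among many calls in superposition appears in error filtration [14], which postselects. Our deterministic decoder is modeled on convex splitting [15] and port-based teleportation [16]. Random dilation superchannels [17] also turn channel calls into calls to a dilation, but in a random environment basis, whereas we need the actual error labels.

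## B Definitions

Let $\mathcal D_\lambda(\rho)=(1-\lambda)\rho+\lambda I/2$. This channel applies each of $X,Y,Z$ with probability $\lambda/4$, so it flips a bit with probability $\lambda/2$.

**Definition 5 (Noisy query).** A function $G:\{0,1\}^{n_1}\to\{0,1\}^{n_2}$ defines an oracle $U_G|x,b\rangle=|x,b\oplus G(x)\rangle$ on $n=n_1+n_2$ wires. A *noisy query* applies $\mathcal D_\lambda^{\otimes n}$, then $U_G$, then $\mathcal D_\lambda^{\otimes n}$. Arbitrary operations independent of $G$ are allowed between queries.

A decision problem is a partial Boolean function of $G$, to be computed with probability at least $2/3$. An algorithm can add noise itself, so $\mathsf Q_\lambda$ is nondecreasing in $\lambda$. For the same reason, our lower bounds also hold when internal gates are noisy, as in [1].

Hadamard gates on the answer wires commute with the noise and turn $U_G$ into

$$O|y\rangle=(-1)^{F(y)}|y\rangle,\qquad y=(x,b),\quad F(x,b)=b\cdot G(x).$$

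For $e\in\mathbb F_2^n$, write $O_e=X^eOX^e$, so that $O_e|y\rangle=(-1)^{F(y+e)}|y\rangle$.

We use one external result.

**Fact 6** ([9, 10]). *For every $\epsilon>0$ and all large $m$, some decision problem about $f:\{0,1\}^m\to\{0,1\}$ has $\mathsf Q=O_\epsilon(1)$ and $\mathsf R=\Omega_\epsilon(2^{(1-\epsilon)m})$.*

## C Lower Bounds

### C.1 Classical simulation of shared oracles

Fix a finite set $I$ and a subset $S\subseteq I$ of odd size $k$. Each *block* $x\in\{0,1\}^m$ has variables $g_{x,i}\in\{\pm1\}$ for $i\in I$. Those indexed by $S$ are *shares*, and the others are *junk*. Let $\mu_f$ be the uniform distribution on $g$ subject to $\prod_{i\in S}g_{x,i}=(-1)^{f(x)}$ for all $x$.

We consider algorithms whose $t$-th query has two stages.

1. A fresh noise register is appended by an isometry $|y\rangle\mapsto|y\rangle\sum_\omega a_t(\omega|y)|\omega\rangle$ independent of $g$.
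2. The state $|y,\omega\rangle$ is multiplied by $\prod_{i\in J}g_{x,i}$, where the block $x$ and the set $J\subseteq I$ are functions of $(t,y,\omega)$.

Between queries the algorithm applies isometries independent of $g$, which may act on earlier noise registers. It ends with a measurement.

A *record* is a tuple $R=(R_x)_x$ of subsets of $I$. A query with data $(x,J)$ *updates* it by replacing $R_x$ with $R_x\triangle J$. Call a subset of $I$ *clean* if it is contained in $S$ and has more than $k/2$ elements.

**Lemma 7 (Classical simulation).** *Let $\xi=2^{-8m}$. Suppose that $\varphi:2^I\to[0,\infty)$ satisfies:*

- *$\varphi(\varnothing)\le\xi$, and $\varphi\ge1$ on clean sets;*
- *for all $t,y,x$ and every record $R$ reachable from the empty record by the first $t-1$ queries, the update $R'$ obeys $\mathbb E_\omega\,\varphi(R'_x)\le\varphi(R_x)+\xi$, where $\omega$ has law $|a_t(\omega|y)|^2$.*

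*Then every $q$-query algorithm has a classical simulator making at most $q$ queries to $f$. For every $f$, the simulator's output is within total variation distance $O(2^{-m})$ of the algorithm's output averaged over $g\sim\mu_f$.*

The proof is in Appendix E.1.

### C.2 Bit flips: proof of Theorem 1

By monotonicity, take $\lambda=c/n$. Put $\ell=n-m-1$ and $I=\mathbb F_2^\ell$, and fix $S\subseteq I$ of odd size $k\le n$. Given $G:\{0,1\}^m\times I\to\{0,1\}$, the problem $\mathcal P^*$ is to solve $\mathcal P$ on

$$f(x)=\bigoplus_{i\in S}G(x,i).$$

An ideal or classical query to $f$ takes $k$ queries to $G$. This gives the two upper bounds.

Set $g_{x,i}=(-1)^{G(x,i)}$. Let $X^eZ^z$ be the error on the $\ell$ middle wires before a query. Since $OX^eZ^z=X^eZ^zO_e$, a noisy query has the form in C.1, with $y=(x,i,b)$ and $\omega=e$. Here $J=\{i+e\}$ if $b=1$, and $J=\varnothing$ otherwise. The factor $X^eZ^z$ and all other noise become part of the operations between queries.

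We have $\Pr[e=0]\le e^{-\lambda\ell/2}$, and each nonzero value of $e$ has probability at most $\lambda\Pr[e=0]$. Hence $i+e$ lies in any given set of at most $k$ points with probability at most

$$\theta=e^{-\lambda\ell/2}(1+k\lambda).$$

Suppose $\theta<1/2$, and define

$$\alpha=\frac{\theta}{1-\theta}<1,\qquad \varphi(R_x)=\alpha^{\min(|R_x\triangle S|,\,k)-k/2}.$$

Then $\varphi(\varnothing)=\alpha^{k/2}$, and $\varphi\ge1$ on clean sets.

Consider a query with $b=1$ in block $x$, since other queries leave $R_x$ unchanged. If $|R_x\triangle S|<k$, this distance falls by one with probability at most $\theta$ and otherwise rises by one. In expectation $\varphi$ is multiplied by at most $\theta/\alpha+(1-\theta)\alpha=1$. If the distance is at least $k$, the new value of $\varphi$ is at most $\alpha^{k/2-1}$. So Lemma 7 applies whenever

$$\theta<1/2\quad\text{and}\quad\alpha^{k/2-1}\le2^{-8m}.\tag{1}$$

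For $c>2\ln2$, choose $\beta_0\in(0,1)$ with $e^{-c(1-\beta_0)/2}(1+c\beta_0)<1/2$. Let $k$ be the largest odd integer at most $\beta_0n$. If $\beta<\beta_0$, then $\ell\ge(1-\beta_0)n$, so $\alpha$ is bounded away from $1$. Thus (1) holds for a small enough constant $\beta$.

For a prescribed $\beta<1$, let $k$ be the largest odd integer at most $n$. Then $\theta\le e^{-c(1-\beta)/4}(1+c)$. For large $c$ this gives $\alpha\le2^{-17}$, and (1) holds again.

Every $g$ in the support of $\mu_f$ encodes $f$. A noisy $q$-query algorithm for $\mathcal P^*$ therefore gives a classical $q$-query algorithm for $\mathcal P$ with error $1/3+o(1)$. Constant repetition yields $\mathsf R(\mathcal P)=O(q)$. The final claims follow from Fact 6. ∎

### C.3 Phase flips: proof of Theorem 3

Let $s=\lfloor w\rfloor$. We may assume $s\ge1$. Choose $h$ with $n/(4s)<2^h\le n/(2s)$, and put $m=sh=O(\log^2n)$. Write $x=(x_1,\dots,x_s)$ with $x_j\in\mathbb F_2^h$. Encode $x$ on $s$ segments of $2^h$ wires, where segment $j$ holds the Hadamard codeword $(u\cdot x_j)_{u\in\mathbb F_2^h}$.

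Take $k=24nm+1$. The oracle also has $\lceil\log_2k\rceil$ wires for a share index and one answer wire, and it ignores the remaining wires. On the encoding of $x$ and a valid index $i$, it returns the $i$-th share of $f(x)$. Elsewhere it returns $0$. The problem is that of Fact 6 with $\epsilon=1/4$, applied to $f$. Thus $\mathsf Q=O(k)=O(n\log^2n)$.

We first isolate the phase noise. Put $\eta=1-\lambda$. The Pauli map that multiplies $(X,Y,Z)$ by $\big(\frac{2\eta}{1+\eta},\frac{2\eta}{1+\eta},\eta\big)$ is a channel, because $4\eta\le(1+\eta)^2$. Following it by a $Z$ error with probability $\lambda/4$ gives $\mathcal D_\lambda$. Keep these $Z$ errors on the segment wires, and absorb all other noise into the algorithm. If the segments hold the string $y_0$, the noise register has state

$$\sum_z\sqrt{\Pr[z]}\,(-1)^{z\cdot y_0}|z\rangle .$$

The patterns with exactly one error per segment are equally likely and are indexed by $u\in\mathbb F_2^m$. Their total probability is

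$$p=\Big(\frac{\lambda2^h}{4}\Big)^s\Big(1-\frac\lambda4\Big)^{s(2^h-1)}\ge\frac12\Big(\frac{\lambda n}{16s}\Big)^s\ge\frac12e^{-\Lambda s}\ge\frac1{2n}.$$

Here we used $16s/(\lambda n)\le16e^\Lambda/\Lambda\le e^\Lambda$ for large $n$. On the span of these patterns, use the basis $|\hat x\rangle=2^{-m/2}\sum_u(-1)^{u\cdot x}|u\rangle$. Let $\omega$ range over these vectors and the other error patterns. If $y_0$ encodes $x$, then $\omega=\hat x$ with probability $p$, and no $\hat x'$ with $x'\ne x$ occurs.

Introduce one artificial junk variable $g_{x,t}$ for each block $x$ and query $t$. Multiply by it whenever query $t$ has $\omega=\hat x$. This phase acts only on a noise register that is never used again, so the output is unchanged. Each pair $(y,\omega)$ of nonzero amplitude involves at most one block, as C.1 requires.

Define $\varphi(R_x)=(1-p)^{k/2-|R_x|}$ if $R_x\subseteq S$, and $\varphi(R_x)=0$ otherwise. This is at least $1$ on clean sets, and $\varphi(\varnothing)\le e^{-6m}\le2^{-8m}$. The drift condition has three cases.

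- If $R_x$ contains junk from an earlier query, that junk remains and $\varphi$ stays zero.
- If $y_0$ does not encode $x$, the query can only add junk to $R_x$.
- If $R_x\subseteq S$ and $y_0$ encodes $x$, then $\varphi$ becomes zero with probability $p$. Otherwise it grows by a factor of at most $(1-p)^{-1}$.

Lemma 7 now gives $\mathsf Q_\lambda=\Omega(2^{3m/4})$. Since $2^h\ge n^{2/3}$, this is $\Omega(n^{s/2})$. ∎

## D Upper Bound

### D.1 Heralding the error

Given a register holding $y$, copy it in the computational basis onto fresh wires and make a noisy query to $O$ there. Then XOR $y$ out of those wires and discard them. If the errors before and after are $X^eZ^{z_1}$ and $X^{e'}Z^{z_2}$, the discarded wires hold $e+e'$, which is independent of $y$. Up to a global sign, the register undergoes

$$V_a=Z^zO_e,\qquad a=(e,z),\quad z=z_1+z_2.$$

Call this operation a *raw call*. The hidden label $a$ has a known law $p_a$. A dilation of the raw call is

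$$|y\rangle\mapsto|y\rangle\otimes v_y,\qquad v_y=\sum_a\sqrt{p_a}\,(-1)^{F(y+e)+z\cdot y}|a\rangle .$$

A *heralded call* applies $V_a$ with probability $p_a$ and also reports $a$.

The weight of $a$ is the number of sites with $(e_j,z_j)\ne(0,0)$. Let $M\le(3n+1)^r$ be the number of labels of weight at most $r$. The other labels have total probability $\tau\le\Pr[\mathrm{Bin}(n,2\lambda)>r]$.

**Lemma 8 (Heralding).** *Let $0<\delta\le1/8$ and $\tau\le\delta^2$. There are $L,N=\mathrm{poly}(M/\delta)$ with the following property. Let $\rho$ be any state of the address register and a workspace. Draw $y_1,\dots,y_L$ independently from its address distribution. From these samples and the values $F(y_l+e)$ with $|e|\le r$, one can construct a channel making $N$ raw calls. Its output on $\rho$ is within expected trace distance $8\delta$ of the output of a heralded call, where the expectation is over the samples.*

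The proof is in Appendix E.2.

### D.2 Proof of Theorem 2

Since $c<2\ln2$, there is a constant $\kappa>0$ with $(1-\lambda/2)^{n+1}\ge1/2+\kappa$.

*From heralded calls to ideal queries.* After a heralded call we can undo $Z^z$. Conjugating by $X^d$ then applies $O_{d+e}$, for any chosen $d$ and a reported random $e$.

To implement $O$, maintain a set $Y$ of shifts, initially $\{0\}$. While it is nonempty, choose $d\in Y$, apply $O_{d+e}$, and replace $Y$ by $Y\triangle\{d+e\}$. The operators $O_d$ are commuting involutions. Hence the product of all operators applied so far, times $\prod_{d\in Y}O_d$, always equals $O$. When $Y$ empties, we have applied $O$ exactly.

With probability at least $1/2+\kappa$ we have $e=0$, and $|Y|$ falls by one. Otherwise it rises by at most one. So one ideal query takes at most $1/(2\kappa)$ calls in expectation. Truncate or pad the whole algorithm to exactly $T'=\lceil T/(\kappa\epsilon)\rceil$ heralded calls. By Markov's inequality, this changes its output by at most $\epsilon/2$.

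*Reading classical values.* On a noisy query to $|x,0\rangle$, an answer bit is correct whenever the input wires escape a flip before the query and that answer wire escapes both flips. This has probability at least $(1-\lambda/2)^{n+1}\ge1/2+\kappa$. Majority votes therefore read any $LM$ values of $G$, with total failure probability $\delta$, using $O(LM\log(nLM/\delta))$ queries.

*From raw calls to heralded calls.* Put $\delta=\epsilon/(18T')$. The hypothesis on $r$ gives $\tau\le\delta^2$ for large $n$. We replace the heralded calls in order.

Suppose replacements for calls $1,\dots,t-1$ have been fixed. They determine the state $\rho_t$ entering call $t$. Run this prefix $L$ times from the start, measuring the address each time. Read the required oracle values, and let Lemma 8 define the replacement for call $t$. After all replacements are fixed, run the whole algorithm once.

Let hybrid $t$ use the first $t$ replacements and exact heralded calls afterwards. Hybrids $t-1$ and $t$ differ only in the channel applied to $\rho_t$. Their expected distance is at most $9\delta$, including the chance of a wrong classical value. The total error is at most $\epsilon/2+9\delta T'=\epsilon$. The number of queries is

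$$O\big(T'^2LN+T'LM\log(nLM/\delta)\big)=(T/\epsilon)^{O(1)}n^{O(r)}.$$

Finally, take $r=\lceil C_0w\rceil$ with a constant $C_0\ge2e$. Since $w/(\lambda n)=e^\Lambda/\Lambda\ge e^{\Lambda/2}$,

$$\Pr[\mathrm{Bin}(n,2\lambda)>r]\le(2e\lambda n/r)^r\le e^{-r\Lambda/2}\le n^{-C_0/2}.$$

So $r=O(1+w)$ suffices when $T/\epsilon$ is polynomial. ∎

### D.3 Proof of Corollary 4

The case $\lambda=0$ is trivial. If $0<\lambda\le n^{-1-a}$, then $w\le1/a$, and Theorem 2 with constant repetition gives polynomial cost. If no such $a$ exists, then $\lambda\ge n^{-1-o(1)}$ along a subsequence. Along it, the rate $\min(\lambda,1/n)$ has $w\to\infty$. Theorem 3 and monotonicity give a superpolynomial lower bound. ∎

## E Deferred Proofs

### E.1 Proof of Lemma 7

If $q\ge2^m$, the simulator reads all of $f$. So assume $q<2^m$. At any stage, expand the algorithm's state as

$$\Psi(g)=\sum_R\chi_R(g)\,\psi_R,\qquad\chi_R(g)=\prod_x\prod_{i\in R_x}g_{x,i}.$$

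The vectors $\psi_R$ do not depend on $f$, and they vanish on unreachable records.

**Step 1: clean blocks are jointly rare.** Fix a set $B$ of blocks and the values of all variables outside $B$. Expand only in the variables of $B$, with coefficients $\psi^B_R$. The weights $\|\psi^B_R\|^2$ start at the empty record, and operations between queries preserve them.

During a query, components with different $(y,\omega)$ are orthogonal, and for fixed $(y,\omega)$ the update permutes records. Thus the weight at address $y$ and record $R$ moves to the updated record with probabilities $|a_t(\omega|y)|^2$.

Define

$$\Phi_t(R)=\prod_{x\in B}b_x,\qquad b_x=\varphi(R_x)+(q-t)\xi .$$

An update changes at most one block. So at query $t$, for every $y$,

$$\mathbb E_\omega\Phi_t(R')\le\prod_xb_x+\xi\sum_x\prod_{x'\ne x}b_{x'}\le\prod_x(b_x+\xi)=\Phi_{t-1}(R).$$

Since $\Phi_t\ge1$ when every block of $B$ is clean, at every stage we have

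$$\sum_{R\text{ clean on all of }B}\|\psi_R^B\|^2\le\Phi_0(\varnothing)\le((q+1)\xi)^{|B|}\le2^{-7m|B|}.\tag{2}$$

**Step 2: removing clean blocks.** Call a record *reduced* if $|R_x\cap S|<k/2$ for all $x$. The characters of reduced records form an orthonormal basis of $L^2(\mu_f)$. Any record is reduced by replacing $R_x$ with $R_x\triangle S$ wherever $|R_x\cap S|>k/2$. Each replacement multiplies the character by $(-1)^{f(x)}$. Reduction preserves the *junk list* $\Gamma=(R_x\setminus S)_x$.

View $\Psi$ as a unit vector in the tensor product of $L^2(\mu_f)$ with the algorithm's space. Let $\Psi^B$ be the sum of the terms that are clean on all of $B$. Distinct clean tuples on $B$ have distinct reductions, and blocks are independent under $\mu_f$. Averaging (2) over the variables outside $B$ therefore gives $\|\Psi^B\|^2\le2^{-7m|B|}$.

Let $\widetilde\Psi$ be the sum of the terms with no clean block. Inclusion–exclusion gives $\widetilde\Psi=\sum_B(-1)^{|B|}\Psi^B$. Hence, for every $f$,

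$$\|\Psi-\widetilde\Psi\|\le(1+2^{-7m/2})^{2^m}-1=O(2^{-5m/2}).\tag{3}$$

In a term of $\widetilde\Psi$, a block with $\Gamma_x=\varnothing$ is already reduced. So, in the reduced basis, *the component of $\widetilde\Psi$ with junk list $\Gamma$ depends on $f$ only at blocks with $\Gamma_x\ne\varnothing$.*

**Step 3: sampling.** Let $\pi_t^-(x,\Gamma)$ and $\pi_t^+(x,\Gamma)$ be the joint laws of the queried block and the junk list, measured on $\Psi$ just before and just after stage 2 of query $t$. Let $\pi^{\rm out}(o,\Gamma)$ be the final joint law of the output and the junk list. Its output marginal is the distribution we want.

Operations independent of $g$ preserve the law of $\Gamma$. Stage 2 preserves the joint law of $x$ and $\Gamma_{-x}$, the list outside block $x$. By induction, the following procedure has the correct law at every stage. Start with $\Gamma$ empty, and for $t=1,\dots,q$:

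1. Draw $x$ from $\pi_t^-(\,\cdot\mid\Gamma)$ and query $f(x)$.
2. Redraw $\Gamma_x$ from $\pi_t^+(\,\cdot\mid x,\Gamma_{-x})$.

Finally, draw $o$ from $\pi^{\rm out}(\,\cdot\mid\Gamma)$.

The simulator runs this procedure with the unnormalized measures $\widetilde\pi$ obtained from $\widetilde\Psi$, using a fixed default when a condition has mass zero. Every block with $\Gamma_x\ne\varnothing$ has already been queried. By Step 2, each conditional law is therefore computable from the answers received so far.

For a probability law $\pi(u,v)$ and a nonnegative measure $\widetilde\pi(u,v)$, the triangle inequality gives

$$\sum_u\pi(u)\,\big\|\pi(\cdot\mid u)-\widetilde\pi(\cdot\mid u)\big\|_1\le2\|\pi-\widetilde\pi\|_1 .$$

By (3), the right side is $O(2^{-5m/2})$ at every draw. Replace the $2q+1$ exact draws by approximate ones from last to first, so that each comparison has an exactly distributed input. The total error is $O(q\,2^{-5m/2})=O(2^{-m})$. ∎

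### E.2 Proof of Lemma 8

Purify $\rho$ as $\sum_y|y\rangle\psi_y$, so that the address law is $\mu(y)=\|\psi_y\|^2$. Set

$$\gamma=\delta^2/M,\qquad L=\lceil\gamma^{-2}\rceil,\qquad N=\big\lceil(M/(\gamma\delta^2))^2\big\rceil .$$

**Step 1: calibration.** Let $P$ project onto labels of weight at most $r$. Let $K$ be the real matrix with columns $v_{y_l}/\sqrt L$, and write $K_0=PK$ and $K_1=(1-P)K$. The given data determine $K_0$, and $\|K_1\|_F^2=\tau$. Define

$$\hat\sigma=K_0K_0^{\mathsf T},\qquad\sigma=\mathbb E_{y\sim\mu}\,Pv_yv_y^{\mathsf T}P,\qquad\zeta=\|\hat\sigma-\sigma\|.$$

The matrix $\hat\sigma$ is an average of $L$ independent matrices with mean $\sigma$ and Frobenius norm at most one. So $\mathbb E\zeta\le L^{-1/2}\le\gamma$.

Let $\Pi\le P$ project onto the eigenvectors of $\hat\sigma$ with eigenvalue at least $\gamma$. Inverting on that subspace, put

$$C=K_0^{\mathsf T}\hat\sigma^{-1}\Pi,\qquad\Delta=(K_1C)^{\mathsf T}K_1C\succeq0 .$$

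The matrix $C$ is known. Direct multiplication gives

$$K_0C=\Pi,\qquad(KC)^{\mathsf T}KC=\Pi+\Delta,\qquad\|C\|^2\le1/\gamma,\qquad\|C\|_F^2\le M/\gamma .$$

Also, $C\hat\sigma C^{\mathsf T}$ is an orthogonal projector. Hence $\operatorname{tr}(\Delta\hat\sigma)\le\tau$ and $\operatorname{tr}\Delta\le\tau/\gamma$. Averaging over the samples and an independent $y\sim\mu$, we obtain

$$\mathbb E\|(1-\Pi)v_y\|^2\le\tau+M(\gamma+\mathbb E\zeta)\le3\delta^2,\qquad\mathbb E\,v_y^{\mathsf T}\Delta v_y\le\tau\Big(1+\frac{\mathbb E\zeta}{\gamma}\Big)\le2\delta^2.\tag{4}$$

**Step 2: the queries.** Use $N$ slots, each with basis $|0\rangle,\dots,|L\rangle$. Prepare the uniform superposition over $j\in[N]$ of states in which slot $j$ holds $|0\rangle$ and every other slot holds $L^{-1/2}\sum_{l\ge1}|l\rangle$. For each slot, compute an address into a scratch register: the true address $y$ for label $0$, and $y_l$ for label $l$. Make a raw call there and uncompute the address.

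A decoy slot and its environment end in the state $D=\sum_{l\ge1}|l\rangle\otimes K|l\rangle$. The full state is $\sum_y|y\rangle\psi_y\otimes W(v_y)$, where

$$W(v)=\frac1{\sqrt N}\sum_{j=1}^N(|0\rangle\otimes v)_j\otimes D^{\otimes(N-1)}.$$

The summands are orthogonal, so $W$ is an isometry.

**Step 3: an approximate isometry on the computer's side.** Let $E'$ be a fresh register that can hold an error label. Define $|C\rangle=\sum_{a,l}C_{la}|a\rangle|l\rangle$ and

$$A=\frac1{\sqrt N}\sum_j|0\rangle_j\langle C|_{E'j}\ :\ \operatorname{ran}\Pi\otimes(\mathbb C^L)^{\otimes N}\to(\mathbb C^{L+1})^{\otimes N}.$$

This known operator does not touch the environments. For $u\in\operatorname{ran}\Pi$, write $\bar u=u\otimes D^{\otimes N}$. Then

$$A\bar u=W(KCu)=W(u+K_1Cu).\tag{5}$$

The terms of $A$ have orthogonal ranges, so

$$H=A^\dagger A=\frac1N\sum_j|C\rangle\langle C|_{E'j}.$$

The partial expectation of each $|C\rangle\langle C|_{E'j}$ in $D$ is $(KC)^{\mathsf T}KC$, which equals $1+\Delta$ on $\operatorname{ran}\Pi$. Thus $(|C\rangle\langle C|_{E'j}-1-\Delta)\bar u$ is the part of $|C\rangle\langle C|_{E'j}\bar u$ that is orthogonal to $D$ in position $j$. It has the factor $D$ in every other position. These $N$ vectors are therefore orthogonal, and each has norm at most $\|C\|_F^2\|u\|$. Consequently,

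$$\|(H-1-\Delta)\bar u\|\le\frac{M}{\gamma\sqrt N}\|u\|\le\delta^2\|u\|.\tag{6}$$

Let $\|u\|\le1$. Use the identity

$$(H+1)^{-1}-(2+\Delta)^{-1}=(H+1)^{-1}(1+\Delta-H)(2+\Delta)^{-1}$$

and apply (6) to $(2+\Delta)^{-1}u$. This gives $\langle\bar u,(H+1)^{-1}\bar u\rangle\le(\|u\|^2+\delta^2)/2$. We also have $\langle\bar u,H\bar u\rangle=\|u\|^2+\langle u,\Delta u\rangle$. For $t\ge0$,

$$(\sqrt t-1)^2\le\frac{(t-1)^2}{t+1}=t-3+\frac4{t+1}.$$

Combining these three facts yields

$$\|(\sqrt H-1)\bar u\|^2\le\langle u,\Delta u\rangle+2\delta^2.\tag{7}$$

**Step 4: decoding.** Regard the output of $A$ as having $E'$ in its initial state. The domain and range of $A$ then lie in one space. So there is a unitary $U$ on $E'$ and the slots with $A=U\sqrt H$ on the domain. It depends only on $C$. The decoder applies $U^\dagger$.

Take $u=\Pi v_y$. By (5), (7) and the triangle inequality,

$$\big\|U^\dagger W(v_y)-v_y\otimes D^{\otimes N}\big\|\le2\|v_y-u\|+\sqrt{\langle u,\Delta u\rangle}+\sqrt{\langle u,\Delta u\rangle+2\delta^2}.$$

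Since $\Delta=\Pi\Delta\Pi$, equation (4) bounds the expected square of the right side by $3(12+2+4)\delta^2=54\delta^2$. Different addresses are orthogonal. Hence the decoded state is within expected Euclidean distance $8\delta$ of

$$\sum_y|y\rangle\psi_y\otimes(v_y)_{E'}\otimes D^{\otimes N}.$$

In this state the slots and their environments factor out. Measuring $E'$ returns $a$ with probability $p_a$ and applies $V_a$ to the address, which is a heralded call. Trace distance between pure states is at most their Euclidean distance, and it does not increase under measurement or discarding. ∎
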